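# Markovian Contexts Are Cheap Only up to Mixing Time $\sqrt T$

Claude

*Autonomous unpublished manuscript*

## Abstract

The "contexts are cheap" reduction solves a contextual linear bandit with a learner that never sees a context. The learner proposes a parameter, the corresponding greedy action is played, and only the reward comes back. Buyukkalayci, Hanna and Fragouli (2026) proposed extending this reduction to Markovian contexts by delaying feedback. We ask how much mixing any such reduction needs. With known stationary distribution, mixing time $\tau$ and dimension $d\gtrsim\log T$, we show that the minimax regret over reductions is
$$\tilde\Theta\big(\min\{T,\ d\sqrt T+d\tau\}\big).$$
The upper bound uses randomization instead of delay and has no logarithm in its leading term. The lower bound applies to every linear bandit oracle and every delay, and shows that the rate stated for the delayed reduction cannot hold in general. Mixing remains necessary even when the whole transition kernel is known.

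## 1 Introduction

When action sets are i.i.d. with a known distribution, a contextual linear bandit reduces to an ordinary one (Hanna et al., 2022, 2023). Each parameter becomes an arm, whose feature is the expected greedy action. The realized contexts can then be discarded, so a central learner can train remote agents without receiving anything about what they saw.

Buyukkalayci et al. (2026) study this reduction for contexts that follow a uniformly ergodic Markov chain, with fast mixing as a sufficient condition. Whether mixing is needed is less clear. A learner that sees the contexts needs no assumption on them. Moreover, the true parameter is the best proposal in every context, so a slow chain never changes which arm is best.

We determine the cost of slow mixing up to logarithmic factors. A randomized design attains expected regret $O(d\sqrt T+d\tau\log(2\tau))$, and every reduction suffers $\tilde\Omega(\min\{T,d\tau\})$ on some instance. Dependence is therefore free until $\tau$ is about $\sqrt T$, and dominates the regret afterwards.

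We also give the learner more power. The threshold persists, up to $T^{o(1)}$, with two actions per round and proposals ranging over the unit ball. It also persists when the transition kernel is known. Even with both a known kernel and the unit ball, regret $\tau^{2/3-\varepsilon}$ is unavoidable in constant dimension.

## 2 Related Work

The closest work is Buyukkalayci et al. (2026). For a known stationary distribution, their analysis asserts regret $\tilde O(d\sqrt T+\sqrt{\tau T}+\tau)$, which we revisit in Section 6. For an unknown one, they use observed contexts and state the rate $\tilde O(d\sqrt{\tau T})$. The bounds of Abélès et al. (2025) for linear bandits with mixing noise also multiply $\sqrt T$ by a power of $\tau$. In the hidden Markov model of Li and Stoltz (2026), contexts are observed. Kirschner and Krause (2019) hide the context but reveal its distribution in each round.

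Our algorithm combines the log-determinant design of Foster et al. (2020) with an epoch argument in the style of Simchi-Levi and Xu (2022). Cancelling a common reward offset by randomization comes from semiparametric bandits (Krishnamurthy et al., 2018; Kim et al., 2025). For a fixed action set, regret $O(d\sqrt T)$ without logarithms is known (Wang, 2026). Our additional observation is that the correlated part of the estimation error is controlled by the learner's own regret.

Hiding one good arm among nearly orthogonal vectors is familiar from misspecified bandits (Lattimore et al., 2020). Here the stationary problem is exactly linear and its features are known, so the hiding must be done by temporal dependence. Proposition 4.5 adapts a Fourier construction of Feldman (2011). Section 5 uses the Cameron–Martin shift of a log-correlated field, a standard device in Gaussian multiplicative chaos (Kahane, 1985).

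## 3 Setup and Notation

Contexts $\mathcal A_t$ are compact subsets of the Euclidean unit ball of $\mathbb R^d$. The unknown $\theta_\star$ lies in a known subset $\Theta$ of that ball. Playing $a_t\in\mathcal A_t$ gives $r_t=\langle a_t,\theta_\star\rangle+\eta_t$, where $\eta_t$ is conditionally centered and 1-sub-Gaussian.

The contexts form an exogenous Markov chain with kernel $P$ and stationary distribution $\pi$. Let $\varphi(j)=\sup_{\mathcal A}\mathrm{TV}(P^j(\mathcal A,\cdot),\pi)$. The chain has *mixing time at most* $\tau\ge1$ if $\sum_{j\ge0}\varphi(j)\le\tau$. Under uniform geometric ergodicity, $\varphi(j)\le C_{\rm mix}\beta^j$, one may take $\tau=\max\{1,C_{\rm mix}/(1-\beta)\}$.

Let $a_{\mathcal A}(\theta)=\arg\max_{a\in\mathcal A}\langle a,\theta\rangle$, with ties going to the lexicographically largest action. Define
$$g_\pi(\theta)=\mathbb E_\pi a_{\mathcal A}(\theta),\qquad \Delta_{\mathcal A}(\theta)=\langle a_{\mathcal A}(\theta_\star)-a_{\mathcal A}(\theta),\theta_\star\rangle,\qquad \Delta(\theta)=\mathbb E_\pi\Delta_{\mathcal A}(\theta).$$
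Then $0\le\Delta_{\mathcal A}(\theta)\le2\min\{1,\|\theta-\theta_\star\|_2\}$.

**Definition 3.1 (Reduction).** A *reduction* is a randomized rule that knows $\Theta,\pi,\tau,T$ and selects $\theta_t\in\Theta$ from $(\theta_s,r_s)_{s<t}$. The action played is $a_{\mathcal A_t}(\theta_t)$, and the regret is $R_T=\sum_{t\le T}\Delta_{\mathcal A_t}(\theta_t)$.

This covers Algorithm 1 of Buyukkalayci et al. with any oracle and any delay. Throughout, $C$ denotes a sufficiently large absolute constant, and tildes hide logarithmic factors. In all lower bounds the chain starts from $\pi$ and satisfies $\varphi(j)\le(1-1/\tau)^j$.

## 4 Known Stationary Distribution

Fix a finite $1/T$-net $\Theta'\subseteq\Theta$. Write the vectors $x(\theta)=(1,g_\pi(\theta))$, $\theta\in\Theta'$, in a basis of their span, whose dimension is $D\le d+1$. For a distribution $q$ on $\Theta'$, let $V(q)=\mathbb E_q[xx^\top]$.

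**Algorithm 1: Randomized reduction without delay**

Set $\hat\Delta_1\equiv0$. For $m=1,2,\dots$, until round $T$:

1. Set $n_m=2^m$ and $\gamma_m=\min\{\sqrt{n_m},\,2^{-11}n_m/\tau\}$.
2. Let $q_m$ minimize $\gamma_m\mathbb E_q\hat\Delta_m-\log\det V(q)$.
3. For $n_m$ rounds, draw $\theta_t\sim q_m$ independently and receive $r_t$.
4. Summing over these rounds, set
$$f_m(\theta)=-\frac1{n_m}\sum_t x(\theta)^\top V(q_m)^{-1}x(\theta_t)\,r_t,\qquad \hat\Delta_{m+1}=f_m-\min_{\Theta'}f_m.$$

**Proposition 4.1.** Let $S_m=\operatorname{Var}_{q_m}(f_m-\Delta)$. Conditionally on the history before epoch $m$,
$$\mathbb ES_m\le\frac{4D}{n_m}+\frac{16\tau}{n_m}\Big(\mathbb E_{q_m}\Delta+\frac{\tau}{n_m}\Big).$$

*Proof Sketch.* The best reward in the current context is an offset shared by all proposals, and the intercept absorbs it. What remains correlated across rounds is $\Delta_{\mathcal A_t}(\theta)$. Since it lies in $[0,2]$, its variance is at most twice its mean. See Appendix A. ∎

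The mixing time thus multiplies a quantity that shrinks as the learner improves.

**Theorem 4.2.** For $T\ge2$, every chain with mixing time at most $\tau$, and every initial distribution, Algorithm 1 satisfies
$$\mathbb ER_T\le Cd\big(\sqrt T+\tau\log(2\tau)\big).$$

*Proof Sketch.* The cap on $\gamma_m$ makes the error of the estimated gaps contract between epochs, up to an additive $O(d/\gamma_m)$. See Appendix A. ∎

Our main result is that the second term is necessary, including its factor $d$.

**Theorem 4.3.** Let $T\ge2$, $\tau\ge1$ and $d\ge C\log T$. There are a finite set $\Theta$ and kernels $(P_\theta)_{\theta\in\Theta}$ with a common stationary distribution $\pi$ such that every reduction has, for some $\theta_\star$ and under $P_{\theta_\star}$,
$$\mathbb ER_T\ge\frac{\min\{T,d\tau\}}{C\log^6T}.$$

*Proof Sketch.* Parameters are indexed by exponentially many well-separated unit vectors. If the truth is $v$, proposing $u$ loses $c(u)(1-\langle u,v\rangle)/4$, where the context determines the weights $c$. The chain runs in blocks of mean length $\tau$. Within a block, the mean of $c(u)$ contains a factor very close to $1/(1-\langle u,v\rangle)$, which cancels the linear signal. What is left reveals $O(\log\log T)$ bits about $v$, so $\tilde\Omega(d)$ blocks are needed. The difficulty is to arrange this with the same $\pi$ for every $v$, which we do using products of random parities. See Appendix B.2. ∎

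**Corollary 4.4.** For $d\ge C\log T$, the minimax expected regret of reductions, in the worst case over $(\Theta,\pi)$, is $\tilde\Theta(\min\{T,d\sqrt T+d\tau\})$.

*Proof.* On the fixed unit ball of dimension $d'\le2T$, every algorithm has regret $\Omega(d'\sqrt T)$ for some parameter of squared norm $d'^2/(48T)$ (Lattimore and Szepesvári, 2020, Theorem 24.2). Take $d'=\min\{d,\lfloor\sqrt T\rfloor\}$, and combine this with Theorems 4.2 and 4.3 and $R_T\le2T$. ∎

The nearly linear dependence on $\tau$ requires neither a discrete $\Theta$ nor large action sets (Appendix B.3).

**Proposition 4.5.** For integers $\tau\le T$ with $\tau\to\infty$, there is a distribution $\pi$ on two-element action sets, in dimension $\tau^{o(1)}$, with the following property. With $\Theta$ the unit ball, every reduction has $\mathbb ER_T\ge\tau^{1-o(1)}$ for some $\theta_\star$ and some kernel with stationary distribution $\pi$.

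## 5 Known Transition Kernel

In Section 4 the kernel is chosen together with $\theta_\star$. We now fix it in advance and reveal it, so the context process is independent of the parameter. We use the *sticky kernel*
$$P(\mathcal A,\cdot)=(1-1/\tau)\,\delta_{\mathcal A}+\pi/\tau .$$

**Theorem 5.1.** For integers $\tau\ge2$, $d\ge C\log\tau$ and $T\ge d\tau$, there are a finite $\Theta$ and a sticky kernel for which every reduction has
$$\max_{\theta_\star\in\Theta}\mathbb ER_T\ge\frac{\sqrt d\,\tau}{C\log^C(2\tau)}.$$
If the norm bound on $\Theta$ is relaxed to $|\langle a,\theta\rangle|\le1$ for all actions $a$, the same holds with $d$ in place of $\sqrt d$.

For finite $\Theta$, the proof of Theorem 4.2 with $\Theta'=\Theta$ uses only this relaxed bound. Under that normalization, the term $d\tau$ is therefore tight up to logarithms even with a known kernel.

**Theorem 5.2.** For every $\varepsilon\in(0,1)$ there are $d=O(\varepsilon^{-2})$ and $\tau_0$ such that the following holds for all integers $\tau_0\le\tau\le T$. With $\Theta$ the unit ball of $\mathbb R^d$, there is a sticky kernel for which every reduction has $\sup_{\theta_\star}\mathbb ER_T\ge\tau^{2/3-\varepsilon}$.

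*Proof Sketch.* The logarithm of the loss is, up to a constant, $\log c(u)+\log(1-\langle u,v\rangle)$. We take $\log c$ to be a Gaussian field whose covariance is proportional to a truncation of $-\log(1-\langle u,v\rangle)$. The signal is then a shift of the field along one column of its own covariance, which is hard to locate. See Appendix C. ∎

## 6 Implications

### 6.1 When Contexts Are Cheap

Run Algorithm 1 with $\sqrt T/\log T$ in place of $\tau$. It then attains $O(d\sqrt T)$ for every chain that mixes at least this fast, without knowing the actual mixing time. Conversely, for $\tau=T^{1/2+\varepsilon}\le T$ and $d=\lceil C\log T\rceil$, every reduction has worst-case regret at least $T^{1/2+\varepsilon-o(1)}$.

OFUL, which observes the contexts, attains $\tilde O(d\sqrt T)$ on every context sequence (Abbasi-Yadkori et al., 2011). The term $d\tau$ is thus the price of discarding them.

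### 6.2 Reductions with Delayed Feedback

Take $\tau=d^2$ and $T=d^3$. The rate $\tilde O(d\sqrt T+\sqrt{\tau T}+\tau)$ would be $\tilde O(d^{5/2})$, whereas Theorem 4.3 gives $\tilde\Omega(d^3)$ for every oracle and delay.

This does not contradict Theorem 4.2 of Buyukkalayci et al., read as a comparison between contextual regret and surrogate regret along the same run. The step that fails is bounding the surrogate regret by the oracle's usual guarantee. Their Proposition 4.1 centers the noise given a delayed history, while that guarantee needs it centered given all earlier rewards.

### 6.3 Limitations

Our upper bound is in expectation, and Algorithm 1 is not computationally efficient for general $\Theta$. Under Euclidean normalization, we do not determine the optimal power of $d$ in the mixing term when the kernel is known or $\Theta$ is the ball. When both hold, the optimal exponent of $\tau$ remains open between $2/3$ and $1$.

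## A Full Proofs for the Upper Bound

**Lemma A.1.** Let $f$ take values in $[0,2]$ and let $\mu=\mathbb E_\pi f$. For every initial distribution,
$$\mathbb E\sum_{t\le n}f(\mathcal A_t)\le n\mu+2\tau,\qquad \mathbb E\Big(\sum_{t\le n}(f(\mathcal A_t)-\mu)\Big)^2\le8\tau(n\mu+\tau).$$

*Proof.* Put $Y_t=f(\mathcal A_t)-\mu$. For $t\ge s$ we have $|\mathbb E[Y_t\mid\mathcal A_s]|\le2\varphi(t-s)$. Taking $s=1$ gives the first claim. The same inequality bounds the second moment by $4\tau\sum_s\mathbb E|Y_s|$. Now use $|Y_s|\le f(\mathcal A_s)+\mu$ and the first claim. ∎

Fix an epoch and drop its index from $n,\gamma,q$. Let $V=V(q)$ and $\ell(\theta)=x(\theta)^\top V^{-1}x(\theta)$, so that $\mathbb E_q\ell=D$.

The space $\mathcal H$ of linear functions of $x(\theta)$ contains $\Delta$ and the constants. The map $(\Pi f)(\theta)=x(\theta)^\top V^{-1}\mathbb E_q[xf]$ fixes $\mathcal H$ and is a contraction in $L^2(q)$. By Cauchy–Schwarz, $h(\theta)^2\le\ell(\theta)\,\mathbb E_qh^2$ for $h\in\mathcal H$.

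**Proof of Proposition 4.1.** Let $U_t(\cdot)=-x(\cdot)^\top V^{-1}x(\theta_t)r_t$. Then $\mathbb E\|U_t\|_{L^2(q)}^2=\mathbb E[\ell(\theta_t)r_t^2]\le2D$. Given the past and $\mathcal A_t$, the proposal $\theta_t$ still has law $q$, so the conditional mean of $U_t$ is
$$\bar U_t=\Pi\Delta_{\mathcal A_t}-\max_{a\in\mathcal A_t}\langle a,\theta_\star\rangle.$$
Up to a constant function, therefore,
$$f_m-\Delta=\frac1n\sum_t(U_t-\bar U_t)+\Pi\Big(\frac1n\sum_t(\Delta_{\mathcal A_t}-\Delta)\Big).$$
The first term averages martingale differences, so its expected squared $L^2(q)$ norm is at most $2D/n$. For the second, Lemma A.1 applied to each $\theta$ gives $8\tau(n\mathbb E_q\Delta+\tau)/n^2$. Twice the sum of these bounds is the claim. ∎

**Proof of Theorem 4.2.** Optimality of $q$ in the direction of the point mass at $\theta$ gives
$$\ell(\theta)+\gamma\mathbb E_q\hat\Delta_m\le D+\gamma\hat\Delta_m(\theta).$$
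Since $\min\hat\Delta_m=0$, it follows that $\ell\le D+\gamma\hat\Delta_m$ and $\mathbb E_q\hat\Delta_m\le D/\gamma$.

Let $G=\Delta-\min_{\Theta'}\Delta$ and $b_m=\max_{\Theta'}(|\hat\Delta_m-G|-G/2)\ge0$. Then
$$b_1\le1,\qquad G\le2\hat\Delta_m+2b_m,\qquad \hat\Delta_m\le\tfrac32G+b_m.$$
Also $\Delta\le G+2/T$, and $\gamma\le T$ in every epoch that is started. Hence
$$\mathbb E_q\Delta\le4D/\gamma+2b_m.\tag{1}$$

Put $h=f_m-G-\mathbb E_q(f_m-G)\in\mathcal H$. Pointwise,
$$|h|\le\sqrt{S_m\ell}\le4\gamma S_m+\frac{\ell}{16\gamma}\le w+\frac G2,\qquad w:=4\gamma S_m+\frac{D/\gamma+b_m}{16}.$$
Thus $|\min(G+h)|\le w$. As $\hat\Delta_{m+1}=G+h-\min(G+h)$, we obtain $b_{m+1}\le2w$.

Apply Proposition 4.1 and (1), using $\gamma^2\le n$ and $128\gamma\tau/n\le1/16$:
$$\mathbb Eb_{m+1}\le\frac{32D}\gamma+\frac1{16}\Big(\frac{5D}\gamma+2\mathbb Eb_m\Big)+\frac{D/\gamma+\mathbb Eb_m}8\le\frac{33D}{\gamma}+\frac{\mathbb Eb_m}4.$$
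Let $\Sigma=\sum_mn_m/\gamma_m$, over the epochs that are started. Multiplying by $n_{m+1}=2n_m$ and summing gives $\sum_mn_m\mathbb Eb_m\le4+132D\Sigma$.

By Lemma A.1, the conditional expected regret of epoch $m$ is at most $n_m\mathbb E_{q_m}\Delta+2\tau$. With (1), this gives $\mathbb ER_T=O(D\Sigma)$. Finally, $n_m/\gamma_m=\max\{\sqrt{n_m},2^{11}\tau\}$, and the second entry is larger in only $O(\log(2\tau))$ epochs. So $\Sigma=O(\sqrt T+\tau\log(2\tau))$. ∎

## B Full Proofs for the Lower Bounds of Section 4

### B.1 Common Ingredients

Rewards take values $\pm1$ with mean $\langle a_t,\theta_\star\rangle$. The noise is 1-sub-Gaussian by Hoeffding's lemma.

**Label chains.** Given $\pi$ and a finite-valued label $F$ on contexts, define a chain as follows. With probability $1/\tau$ it *refreshes*, drawing the next context from $\pi$. Otherwise it draws from $\pi$ conditioned on the current label. Both moves preserve $\pi$, so $\varphi(j)\le(1-1/\tau)^j$. The intervals between refreshes are *blocks*. Given the blocks and their labels, the contexts are independent.

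**Weighted contexts.** By Hoeffding's inequality and greedy selection, there is $\mathcal C\subseteq\{\pm k^{-1/2}\}^k$ of size $N\ge e^{k/8}/2$ with $|\langle u,v\rangle|\le1/2$ for $u\ne v$. For $c:\mathcal C\to(0,1]$, put
$$\theta_u=\tfrac12(1,u),\qquad \mathcal A_c=\{\tfrac12c(u)(-1,u):u\in\mathcal C\}.$$
The unique greedy action for $\theta_u$ is the one indexed by $u$. If $\theta_\star=\theta_v$, its mean reward is
$$-\tfrac14c(u)(1-\langle u,v\rangle).\tag{2}$$
Its gap is therefore at least $c(u)/8$ when $u\ne v$.

**Fano's inequality for lists.** Let $v$ be uniform on $N$ points. Let $\mathcal L$ be a list of at most $l<N$ points that is conditionally independent of $v$ given $Z$. Then
$$\Pr(v\in\mathcal L)\le\frac{I(v;Z)+\log2}{\log(N/l)}.\tag{3}$$

**Lemma B.1.** Let $v$ be uniform on $\mathcal C$, with $N\ge n^2$ and $I(v;Z)+\log2\le\frac18\log N$. Given $(v,Z)$ and the learner's past, let proposal $u$ in round $t$ have mean reward $\mu_t(u;v,Z)$. Suppose there are $\bar\mu_t(u;Z)\in[-1,1]$ such that, with probability at least $7/8$,
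$$|\mu_t-\bar\mu_t|\le1/(4n)\quad\text{for all }u\ne v,\ t\le n.$$
Then, with probability at least $1/2$, the learner does not propose $v$ in the first $n$ rounds.

*Proof.* Run the learner on $\pm1$ rewards with means $\bar\mu_t$. By (3), this reference run proposes $v$ with probability at most $1/4$. On the stated event, couple it to the true run so that, until $v$ is proposed, they separate with probability at most $1/(8n)$ per round. The true run proposes $v$ with probability at most $1/4+1/8+1/8$. ∎

### B.2 Proof of Theorem 4.3

Let $k=d-2$, $p=\lceil\log_2(2T)\rceil$, $H=\sum_{j\le p}1/j$ and $m=\lceil8H\rceil$.

**Step 1: an approximate root.** Write $(1-\rho)^{1/m}=1-\sum_{j\ge1}\alpha_j\rho^j$, where $0<\alpha_j\le1/(mj)$. Set
$$\kappa(\rho)=1-\sum_{j\le p}\alpha_j\rho^j,\qquad s=\sum_{j\le p}\alpha_j\le\frac Hm\le\frac18.$$
For $|\rho|\le1/2$ we have $\kappa(\rho)\ge7/8$, and the truncation error is at most $2^{-p}/m$. Therefore
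$$\Big|\frac{1-\rho}{\kappa(\rho)^m}-1\Big|\le\exp(\tfrac87 2^{-p})-1\le\frac1T.\tag{4}$$

**Step 2: one random factor.** Draw $j\le p$ with probability $\alpha_j/s$, and then $j$ independent uniform coordinates. Let $\chi(u)$ be the product of the signs of these coordinates of $u$. With $\rho=\langle u,v\rangle$,
$$s\,\mathbb E[\chi(u)\chi(v)]=1-\kappa(\rho).$$
Let $\omega$ be a product of $i$ independent copies of $\chi$, where $i\ge0$ has probability $(1-s)s^i$. Summing the geometric series gives $\mathbb E[\omega(u)\omega(v)]=(1-s)/\kappa(\rho)$.

Draw independently $\chi$, a copy $\chi'$, the product $\omega$, and a fair sign $\sigma$. Set $\psi=\omega\chi'$ if $\sigma=1$, and $\psi=\omega\chi$ if $\sigma=-1$. With $\lambda=2s/(1-s)$, define
$$B(u)=1+\lambda\,\sigma\,\psi(v)\psi(u).$$

This function has two properties. First, *its law does not depend on $v$*. Indeed, $\psi$ has the same law for both values of $\sigma$, so $\sigma\psi(v)$ is a fair sign independent of $\psi$. Second,
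$$\mathbb E[B(u)\mid\chi]=1+\frac{s}{\kappa(\rho)}\big(\mathbb E[\chi'(u)\chi'(v)]-\chi(u)\chi(v)\big)=\frac{1-s\chi(u)\chi(v)}{\kappa(\rho)}.\tag{5}$$

**Step 3: the chain.** Take independent copies $(B_i,\chi_i)_{i\le m}$, and put
$$c=(1+\lambda)^{-m}\prod_iB_i,\qquad \xi=(\chi_1,\dots,\chi_m).$$
Neither marginal law depends on $v$, although the joint law does. Since $s\le1/8$,
$$1\ge c(u)\ge\Big(\frac{1-3s}{1+s}\Big)^m\ge e^{-5sm}\ge(ep)^{-5}.\tag{6}$$

Let $\pi$ be the law of $\mathcal A_c\times\{y\}$, where $y$ is independent and uniform on $[0,1/2]$. Let $\Theta=\{(\theta_u,0):u\in\mathcal C\}$. The pair $(c,\xi)$ takes finitely many values. By partitioning the range of $y$ for each $c$, we obtain a label $F_v(c,y)$ such that $(c,F_v(c,y))$ has the law of $(c,\xi)$ for parameter $v$. Use the corresponding label chain. Its stationary distribution is $\pi$ for every $v$.

**Step 4: information.** By (2) and (5), the mean reward of $u$ in a block labelled $\xi$ is
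$$-\frac14\prod_{i\le m}\frac{1-s\chi_i(u)\chi_i(v)}{1+\lambda}\cdot\frac{1-\rho}{\kappa(\rho)^m}.$$
Let $\bar\mu_t(u)$ be this expression without its last fraction. The product lies in $(0,1]$, so by (4) the error is at most $1/(4T)$ for $u\ne v$.

Take $v$ uniform and $n=\min\{T,\lfloor d\tau/(160m)\rfloor\}$. Let $Z$ consist of the refresh times up to round $n$, the labels of these blocks, and the $m$ signs $\chi_i(v)$ of each block. Then $Z$ determines $\bar\mu_t$. The times and labels are independent of $v$, and the expected number of blocks is at most $1+n/\tau$. Hence
$$I(v;Z)\le m(1+n/\tau)\le m+d/160.$$

For $d\ge C\log T$, we have $m+1\le d/160$, $\log N\ge d/10$ and $N\ge T^2$. Lemma B.1 applies. With (6), the regret averaged over $v$ is at least $n(ep)^{-5}/16$. Since $m,p=O(\log T)$, the theorem follows. ∎

### B.3 Proof of Proposition 4.5

Let $p=4\lceil\sqrt{\log_2\tau}\rceil$ and $k=p2^p$. Consider polynomials of degree less than $p/4$ over the field with $2^p$ elements. Their graphs over $p$ fixed points give $N=2^{p^2/4}\ge\tau^4$ sets $S\subseteq[k]$ of size $p$, with pairwise intersections smaller than $p/4$.

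For uniform $w\in\{\pm1\}^k$, let $t_S(w)$ indicate that $w_i=-1$ for all $i\in S$. Following Feldman (2011), let $h_S$ be the part of its Fourier expansion of degree at least $p/4$. These functions are orthogonal, with mean zero and norm at most one. For large $\tau$, Hoeffding's inequality gives $|t_S-h_S|\le e^{-p/8}\le1/6$.

The function $\ell_S(w)=p-1+\sum_{i\in S}w_i$ equals $-1$ where $t_S=1$, and lies in $[1,2p]$ elsewhere. Consequently,
$$c_S:=\frac{1-3h_S}{6\ell_S}\in\Big[\frac1{24p},\frac12\Big].$$

With $y$ independent and uniform on $[0,1/2]$, let the context consist of $(0,y)$ and $\big((1,w)/(2\sqrt{k+1}),\,y\big)$. This defines $\pi$ in dimension $k+2=\tau^{o(1)}$. Take $S$ uniform, $\theta_\star=(p-1,\mathbf 1_S,0)/p$, and the label $\mathbf 1\{y\le c_S(w)\}$.

Condition on the first block having label one and lasting at least $\tau$ rounds. This event has the same probability for every $S$, at least $1/(12ep)$. In this block $w$ has density proportional to $c_S$.

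A proposal selects the second action on some set of $w$, with indicator $f$. Its mean reward is $\nu\,\mathbb E[f(1-3h_S)]$, where the expectation is over uniform $w$, the number $\nu$ does not depend on $S$, and
$$\frac1{6p\sqrt{k+1}}\le\nu\le\frac2{\sqrt{k+1}}\le\frac12.$$
The function $1-3h_S$ has mean one and is at most $-3/2$ with probability $2^{-p}$. Its positive part thus has mean at least $1+\frac322^{-p}$. So the expected gap of the proposal is at least
$$\nu\big(\tfrac322^{-p}-3|\mathbb E[fh_S]|\big).$$

Run the learner on rewards with means $\nu\,\mathbb Ef$. This run is independent of $S$. By Bessel's and Markov's inequalities, all its first $\tau$ proposals satisfy $|\mathbb E[f_th_S]|\le1/(8\tau)$, except with probability $64\tau^3/N=o(1)$. While this holds, the true run can be coupled to it with total failure probability at most $1/8$. Since $2^p\le\tau$ for large $\tau$, with probability at least $1/2$ all $\tau$ expected gaps are at least $\nu2^{-p}=\tau^{-o(1)}$. ∎

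## C Full Proofs for the Lower Bounds of Section 5

**Lemma C.1.** Let $p\ge2$ be an integer, $b\in[1-1/p,1]$, $\delta\in(0,1)$ and $\iota>0$. Let $\mathcal C$ consist of $N$ unit vectors with $|\langle u,v\rangle|\le(1-\delta)b$ for $u\ne v$. Define
$$K(u,v)=\sum_{j\le p}\frac{\langle u,v\rangle^j}{j\,b^j},\qquad H=K(v,v)\le4\log(ep),\qquad L=H\sqrt{2\log N/\iota}.$$
Let $X$ be a centered Gaussian field on $\mathcal C$ with covariance $HK/(2\iota)$. Let $v$ be independent and uniform, and put $Z=X-K(\cdot,v)$. Then:

1. $I(v;Z)\le\iota$.
2. The event $\mathcal E=\{\max|X|\le L\}$ has probability at least $1-2/N$.
3. For $u\ne v$, we have $e^{X(u)}(1-\langle u,v\rangle/b)=e^{Z(u)+\zeta}$ with $|\zeta|\le e^{-\delta p}/\delta$.

*Proof.* The matrix $K$ is positive semidefinite by the Schur product theorem. Given $v$, the relative entropy of the law of $Z$ with respect to that of $X$ is $(\iota/H)(KK^+K)_{vv}=\iota$, where $K^+$ is the pseudoinverse. This proves 1. Each $X(u)$ has variance $H^2/(2\iota)$, so a union bound proves 2. In 3, $\zeta$ is the tail beyond degree $p$ of the series for $\log(1-\langle u,v\rangle/b)$. ∎

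In both proofs below, $c=\exp(\bar X-L)$, where $\bar X$ is $X$ clipped to $[-L,L]$. Thus $e^{-2L}\le c\le1$, and $c$ is independent of $v$. The sticky chain keeps its context fixed between refreshes.

### C.1 Proof of Theorem 5.1

**One block.** Use the set $\mathcal C$ of Appendix B.1 with $k=O(\log\tau)$ and $N\ge\tau^{16}$. Take $b=1$, $\delta=1/2$, $p=\lceil2\log(8\tau)\rceil$ and $\iota=\frac1{16}\log N$. Then $|\zeta|\le1/(4\tau)$ and $e^{2L}\le(ep)^{O(1)}$.

Hold $\mathcal A_c$ fixed for $\tau$ rounds. On $\mathcal E$, the mean reward (2) of $u\ne v$ is $-\frac14e^{Z(u)-L+\zeta}$ and has magnitude at most $3/8$. It is therefore within $1/(4\tau)$ of
$$\bar\mu(u)=\max\{-1,-\tfrac14e^{Z(u)-L}\}.$$
By Lemma B.1, the expected regret is at least $\tau e^{-2L}/16$. If all means are multiplied by a factor at most one, the same argument applies and the bound is multiplied by that factor.

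**Many blocks.** Take $M=\lfloor d/(k+1)\rfloor$ orthogonal copies of this construction. The parameters are $M^{-1/2}(\theta_{v_1},\dots,\theta_{v_M})$, with the $v_i$ independent and uniform. A draw from $\pi$ places a fresh $\mathcal A_c$ in a uniformly chosen copy.

Call a block *good* if it is the first visit to its copy, starts by round $(M-1)\tau+1$, and lasts at least $\tau$ rounds. For each of the first $\lceil M/4\rceil$ blocks, these events are independent. Their probabilities are at least $3/4$, $3/4$ (by Markov's inequality) and $1/e$. The expected number of good blocks is thus at least $M/20$. The first $\tau$ rounds of each end by round $M\tau\le T$.

Condition on the refresh times and copy indices. The history before a good block in copy $i$ is independent of $v_i$ and of that block's field, so it serves only as private randomness. The one-block bound gives total regret at least $\sqrt M\,\tau e^{-2L}/320$.

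Omitting the factor $M^{-1/2}$ preserves $|\langle a,\theta\rangle|\le1$ and gives $M\tau e^{-2L}/320$. ∎

### C.2 Proof of Theorem 5.2

**Construction.** Fix a small $\alpha>0$. Let $k=\lceil\alpha^{-2}\rceil$ and $N=\lceil\tau^{1/(3-\alpha)}\rceil$, with $\tau$ large in terms of $\alpha$. A standard packing of the positive part of the unit sphere in $\mathbb R^{k+1}$ gives $N$ vectors with $0\le\langle u,v\rangle\le1-2\delta$ for $u\neq v$, where $\delta=\Theta_k(N^{-2/k})$. Apply Lemma C.1 with
$$p=\lceil\delta^{-1}\log(N^2/\delta)\rceil,\qquad b=1-1/p,\qquad \iota=\tfrac\alpha{10}\log N.$$
Its hypothesis holds because $1/p\le\delta$. We obtain $|\zeta|\le N^{-2}$ and $pe^{2L}\le N^{C\alpha}$.

Let $\theta_\star=\frac12(1,v)$, and let $\pi$ be the law of the action set
$$\Big\{\frac1{2N}\sum_{u\in S}c(u)(-b,u):S\subseteq\mathcal C\Big\}\subset\mathbb R^{k+2}.$$
Any proposal $\theta$ selects $S=\{u:\langle(-b,u),\theta\rangle>0\}$, which does not depend on $c$. Its mean reward is
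$$\mu(S)=\frac1{4N}\sum_{u\in S}c(u)(\langle u,v\rangle-b).$$
Only the term $u=v$ is positive, and always $|\langle u,v\rangle-b|\ge1/p$. The gap is therefore at least
$$\frac{e^{-2L}}{4Np}\,|S\,\triangle\,\{v\}|.\tag{7}$$

**A reference run.** Condition on the first block lasting at least $\tau$ rounds, which has probability at least $1/e$. Compare the true run with one whose means are
$$\bar\mu(S)=-\frac b{4N}\sum_{u\in S}\min\{e^{Z(u)-L},2\}\in[-\tfrac12,0].$$
On $\mathcal E$, part 3 of Lemma C.1 gives $|\mu(S)-\bar\mu(S)|\le N^{-2}+N^{-1}\mathbf 1\{v\in S\}$. The relative entropy of one true reward with respect to the reference reward is at most
$$\frac{(\mu-\bar\mu)^2}{1-\bar\mu^2}\le3\big(N^{-4}+N^{-2}\mathbf 1\{v\in S\}\big).\tag{8}$$

Let $S_t$ be the set selected in round $t$, and let $J=\lceil N^2/100\rceil\le\tau/2$. Put $u$ in the list $\mathcal L$ if, for some $t\le\tau$, it belongs to at least $J$ of $S_1,\dots,S_t$ and $\sum_{s\le t}|S_s|\le2\tau$. Then
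$$|\mathcal L|\le2\tau/J\le200N^{1-\alpha}.$$
By (3), the reference run has $\Pr(v\in\mathcal L)\le1/8$ for large $\tau$.

**Change of measure.** Fix $(v,Z)$ in $\mathcal E$. Whether $v\in\mathcal L$ is determined by the transcript stopped at the $J$-th selection of $v$, or at round $\tau$ if that comes first. By (8) and the chain rule, the relative entropy between the stopped transcripts is at most
$$3(\tau N^{-4}+JN^{-2})\le1/32$$
for large $\tau$. By Pinsker's inequality, the true run has $\Pr(v\in\mathcal L)\le1/8+1/8+2/N\le1/2$.

If $\sum_{t\le\tau}|S_t\triangle\{v\}|\le\tau/2$, then $v$ is selected at least $J$ times and $\sum_t|S_t|\le2\tau$, so $v\in\mathcal L$. Hence the first sum exceeds $\tau/2$ with probability at least $1/2$. By (7), the regret averaged over $v$ satisfies
$$\mathbb ER_T\ge\frac{\tau e^{-2L}}{16e\,Np}\ge\tau^{2/3-O(\alpha)}.$$
Taking $\alpha$ to be a small constant multiple of $\varepsilon$ completes the proof. ∎
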